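# How fast can a robust Gibbs posterior learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the smallest excess risk that a Gibbs posterior built from any risk estimator can guarantee at a fixed confidence level, for heavy-tailed losses satisfying a Bernstein condition. With three bounded moments, the best possible coefficient of the relative entropy in a PAC-Bayesian oracle inequality is $n^{-7/9}$. On models with $e^K$ elements, the best possible excess risk is $\min\{K^3/n,(K/n)^{3/4}\}$. The upper bounds use a new randomized estimator, which compares each hypothesis with a noisy encoding of itself. The lower bounds hold for every randomized function of the observed losses.

## 1 Introduction

PAC-Bayesian bounds control the risk of a stochastic learner by an estimate of that risk plus the relative entropy from a prior [16]. Minimizing such a bound gives a Gibbs posterior. For heavy-tailed losses, Holland [10] proposed keeping this construction while replacing the empirical risk with a robust estimator. Under three bounded moments, his bound has complexity term $\mathrm{KL}/\sqrt n$, along with a further prior-dependent term. In his Remark 10, he suggests that the approach must give up something in the rate, in the dependence on the relative entropy, or in the dependence on the confidence level.

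The exponent $1/2$ cannot be improved in general, even for bounded losses, so the question of faster rates arises under an additional assumption, usually a Bernstein condition. Procedures that robustly compare *pairs* of hypotheses then attain the rate $1/n$ [1, 13, 14]. Less is known when each hypothesis receives its own risk estimate, as in [2, 10]. Mathieu and Minsker [15] obtain remainder terms of order $n^{-2/3}$ with two moments and $n^{-3/4}$ with four, at exponential confidence. They reach $1/n$ by adding a second stage localized around a preliminary solution. Syring and Martin [18] analyze Gibbs posteriors with clipped losses, and Fan, Gu and Zhou [5] prove matching upper and lower bounds for the Huber loss in neural network regression. Later PAC-Bayesian work weakens the tail assumptions [7], or obtains fast rates when the lower tail of the excess loss is light [6]. These results concern particular estimators, and leave open what the best one can achieve.

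Here we answer this question at fixed confidence, with upper and lower bounds that match up to logarithms. To our knowledge, both the $n^{-7/9}$ rate and the cubic dependence on $K$ are new. Section 2 states the problem and the main result. Section 3 constructs the estimator, section 4 proves the learning guarantees, and section 5 proves the lower bounds. Two lemmas are proved in the appendix.

## 2 Gibbs posteriors based on a risk estimator

Let $z_1,\dots,z_n$ be independent copies of $z\sim\mu$. Let $l(h;z)\ge0$ be a jointly measurable loss on a model $\mathcal H$, and suppose that $R(h)=\mathbf E\,l(h;z)$ has a minimizer $h^*$. Write $\mathcal E(h)=R(h)-R(h^*)$ and $\mathcal E_\rho=\int\mathcal E\,d\rho$. For a fixed $q\ge2$, we assume that every $h\in\mathcal H$ satisfies

$$\mathbf E\,l(h;z)^q\le1, \tag{M}$$

$$\mathbf E\,\big(l(h;z)-l(h^*;z)\big)^2\le\mathcal E(h). \tag{B}$$

The moment assumption in [10] corresponds to $q=3$. By Jensen's inequality, the Bernstein condition (B) implies $\mathcal E\le1$.

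A *Gibbs rule* is a measurable function $F:[0,\infty)^n\to\mathbb R$, which may depend on a random seed independent of the data. Write $F(h)$ for its value at the loss vector $(l(h;z_i))_{i\le n}$. Given a prior $\nu$, the rule returns the posterior

$$\frac{d\hat\rho}{d\nu}(h)=\frac{e^{-F(h)}}{\mathbf E_\nu e^{-F}}.$$

Thus $F$ is an arbitrary risk estimator multiplied by an inverse temperature. It need not be additive, symmetric, monotone or continuous. The traditional Gibbs posterior and the robust posterior of [10, Proposition 12] both have this form. Our upper bounds use bounded $F$ and our lower bounds use finite models, so the normalizer is always finite. Probabilities are taken over the sample and the seed.

Let $\Delta_{\rm gen}(n,K,\delta)$ be the infimum of those $\Delta$ for which some Gibbs rule satisfies

$$\Pr\{\mathcal E_{\hat\rho}>\Delta\}\le\delta$$

on every problem obeying (M) and (B), for every prior with $\nu(h^*)\ge e^{-K}$. Define $\Delta_{\rm fin}(n,K,\delta)$ in the same way, but require the guarantee only for uniform priors on models with at most $e^K$ elements. The rule may depend on $n,K,\delta$ and $q$. Clearly $\Delta_{\rm fin}\le\Delta_{\rm gen}$.

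**Theorem 1 (Optimal rates).** *Fix $q\ge2$ and $0<\delta\le10^{-3}$, and put*

$$r_{\rm gen}=\min\Big\{K\,n^{-\frac{2q+1}{2q+3}},\ \Big(\frac Kn\Big)^{\frac q{q+1}}\Big\},\qquad r_{\rm fin}=\min\Big\{\frac{K^3}n,\ \Big(\frac Kn\Big)^{\frac q{q+1}}\Big\}.$$

*There are $c,C>0$, depending only on $q$ and $\delta$, such that for $C\le K\le n/C$,*

$$\frac{c\,r_{\rm gen}}{\log^5n}\le\Delta_{\rm gen}\le C\,r_{\rm gen},\qquad\qquad \frac{c\,r_{\rm fin}}{\log^{15}K}\le\Delta_{\rm fin}\le C\,r_{\rm fin}.$$

In both minima, the first term is the smaller one exactly when $K\le n^{1/(2q+3)}$.

For comparison, consider three standard methods on a finite model.

- Empirical risk minimization guarantees $e^K/(n\delta)$, by Chebyshev's inequality and a union bound.
- Truncating the loss guarantees order $(K/n)^{q/(q+1)}$, as we check in Proposition 5.
- Pairwise comparisons guarantee order $L/n$, where $L=K+\log(1/\delta)$. Indeed, by (B), median-of-means estimates every difference $R(h)-R(h')$ to within $\frac12(\mathcal E(h)+\mathcal E(h'))+CL/n$. It suffices to select the $h$ whose largest estimated difference is smallest.

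The best Gibbs rule therefore improves polynomially on truncation when $K$ is small, but it cannot match pairwise comparisons.

## 3 A new estimator using a shared noisy reference

**Notation.** Equip $\mathbb T=\mathbb R/2\pi\mathbb Z$ with its uniform probability measure. For a function $f$ of $z$, write $\mathbf f=(f(z_i))_{i\le n}$. If $X=\sum_{i\le n}X_i$ has iid terms with $|tX_i|\le1$, then the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$\log\mathbf E\,e^{t(X-\mathbf EX)}\le t^2n\,\mathbf EX_1^2. \tag{1}$$

**Estimator definition.** If the losses of $h^*$ were available, we could average a bounded function of $l(h;z_i)-l(h^*;z_i)$. A Gibbs rule sees only one loss vector at a time. We therefore let each vector draw a very noisy encoding of itself, and couple the draws so that nearby vectors usually receive exactly the same encoding. A good hypothesis is then compared with the encoding of $h^*$.

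Fix $w>0$ and $0<\beta\le1/16$. For $u\in\mathbb R^n$, define a density on $\mathbb T^n$ by

$$p_u(\theta)=\prod_{i=1}^n\big(1+\beta\cos(\theta_i-u_i/w)\big).$$

The seed is an iid sequence $(\theta^j,a^j)_{j\ge1}$, uniform on $\mathbb T^n\times[0,2^n]$. The *reference* $\Theta(u)$ is the first $\theta^j$ for which $a^j\le p_u(\theta^j)$. It has density $p_u$. Since $p_u\ge(1-\beta)^n$, it is almost surely defined for all $u$ simultaneously. Set

$$T(u)=\frac{2w}{\beta}\sum_{i=1}^n\sin\big(u_i/w-\Theta_i(u)\big). \tag{2}$$

This coupling is the correlated sampling of [9, 12], which Raz [17] applied to smooth product densities on cycles. Combining it with a privacy mechanism to obtain replicable outputs appears in [3], and the random rounding used below appears in replicable estimation [11]. We use these devices to obtain agreement across hypotheses.

**Deviation bounds for increments.** A single value $T(u)$ is not a useful estimate of anything, but differences between values are.

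**Lemma 2.** *Fix a function $f_*$ and $0<\varepsilon\le1/2$. There is an event $\mathcal G$ of probability at least $1-2\varepsilon$, not depending on $f$, such that the following hold for every $f$ with $n\mathbf E(f-f_*)^2\le V$.*

*(a) The references rarely disagree on $\mathcal G$:*

$$\Pr\big(\mathcal G\cap\{\Theta(\mathbf f)\ne\Theta(\mathbf f_*)\}\big)\le2\exp\Big(\frac V{w^2}-\frac{\varepsilon}{32\beta}\Big).$$

*(b) There is a random variable $Y$, equal to $T(\mathbf f)-T(\mathbf f_*)$ whenever the references agree, such that*

$$|\mathbf EY-n\mathbf E(f-f_*)|\le\frac Vw,\qquad\log\mathbf E\,e^{t(Y-\mathbf EY)}\le\frac{4t^2V}{\beta^2}\quad\text{for }|t|\le\frac{\beta}{4w}.$$

The probability $2\varepsilon$ is paid only once. On $\mathcal G$, disagreement can be made exponentially unlikely, which permits a union bound or a change of measure.

## 4 PAC-Bayesian bounds with fast rates

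**Finite model case.** We first use (2) at several scales and order the hypotheses lexicographically. This does not require (M).

**Theorem 3.** *For $K\ge1$ and $\delta\in(0,1)$, there is a Gibbs rule with the following property. Under (B), for the uniform prior on any model with at most $e^K$ elements, with probability at least $1-\delta$,*

$$\mathcal E_{\hat\rho}\le\frac{C\,(K+\log(1/\delta))^3}{\delta^4\,n},$$

*where $C$ is an absolute constant.*

*Proof.* For $j\ge1$, put $\varepsilon_j=\delta/(12j^2)$, $L_j=K+\log(1/\varepsilon_j)$ and $D_j=2^jD_0$. Take $D_0$ to be a large enough absolute multiple of $(K+\log(1/\delta))^3/\delta^4$ that

$$D_j\ge2^{24}L_j^3/\varepsilon_j^4\qquad\text{for all }j\ge1. \tag{3}$$

Choose $J\ge1$ with $D_J\ge n$. For $j\le J$, let $T_j$ be the statistic (2) with $w_j=\sqrt{D_j/L_j}\ge2$ and $\beta_j=\varepsilon_j/(64L_j)$. With independent uniform variables $\Xi_j\in[0,1)$, define the digits

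$$d_j(u)=\big\lfloor4T_j(u)/D_j+\Xi_j\big\rfloor.$$

Fix $j$ and a hypothesis with $n\mathcal E(h)\le D_j$. Apply Lemma 2 to the losses of $h$ and $h^*$, with $\varepsilon=\varepsilon_j$ and $V=n\mathcal E(h)$. The probability in (a) is at most $2e^{-L_j}$. In (b), we have $\mathbf EY\ge n\mathcal E(h)/2$. Chernoff's bound at $t=\beta_j/(4w_j)$, together with (3), gives

$$\Pr\Big\{Y-\mathbf EY\le-\frac{\varepsilon_jD_j}4\Big\}\le\exp\Big(\frac{L_j}4-\frac{\varepsilon_j^2}{1024}\sqrt{\frac{D_j}{L_j}}\Big)\le e^{-L_j}.$$

A union bound shows that, except with probability $5\varepsilon_j$, all such $h$ satisfy

$$\frac{4\,(T_j(h)-T_j(h^*))}{D_j}\ge\frac{2n\mathcal E(h)}{D_j}-\varepsilon_j.$$

Except with a further probability $\varepsilon_j$, the fractional part of $4T_j(h^*)/D_j+\Xi_j$ is at least $\varepsilon_j$. Then $d_j(h)\ge d_j(h^*)$ whenever $n\mathcal E(h)\le D_j$, and the inequality is strict if also $n\mathcal E(h)>D_{j-1}$.

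Since $\sum_j6\varepsilon_j<\delta$, this holds for every $j$ with probability at least $1-\delta$. On that event, each $h$ with $n\mathcal E(h)>D_0$ comes strictly after $h^*$ in the lexicographic order of $(d_J,\dots,d_1)$.

The digits are bounded by a deterministic constant. Hence, for a sufficiently large deterministic $B$, the rule $F=\sum_jB^jd_j$ satisfies $F(h)\ge F(h^*)+K+\log n$ for all these $h$. Their total posterior mass is at most $1/n$, so $\mathcal E_{\hat\rho}\le(D_0+1)/n$. ∎

**General model case.** With an arbitrary prior, some hypotheses will receive the wrong reference, and we must limit the damage they cause. We start from a truncated mean and use (2), reduced modulo a period, to correct its bias locally. Put

$$s=2^{24}\delta^{-2}n^{\frac2{2q+3}},\quad\varepsilon=\frac\delta8,\quad w=2\sqrt s,\quad\lambda=\frac1{w^2}=\frac1{4s},\quad\beta=\frac{64}{\varepsilon w},\quad Q=2^{-15}\varepsilon^2w^3.$$

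These choices satisfy

$$w\ge1024/\varepsilon,\qquad\beta\le1/16,\qquad2ns^{-q}\le\varepsilon^2Q/256. \tag{4}$$

Let $\Xi$ be an independent uniform variable on $[0,Q)$. With the positive part taken coordinatewise, define

$$\widehat R(u)=\frac1n\sum_{i=1}^n\min(u_i,s)+\frac1n\Big[\big(T((u-s)_+)+\Xi\big)\bmod Q\Big]. \tag{5}$$

**Theorem 4.** *Assume (M) and (B), and fix any prior $\nu$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every distribution $\rho$ on $\mathcal H$ satisfies*

$$\mathbf E_\rho\big|\widehat R(h)-\widehat R(h^*)-\mathcal E(h)\big|\le\frac12\mathcal E_\rho+\frac{4s}n\Big(\mathrm{KL}(\rho;\nu)+\log\frac{12}\delta\Big).$$

*Proof.* Put $f_*=(l(h^*;\cdot)-s)_+$. Let $\mathcal G'$ be the intersection of the event in Lemma 2 with the event that $(T(\mathbf f_*)+\Xi)\bmod Q$ lies in $[\varepsilon Q,(1-\varepsilon)Q]$. Then $\Pr(\mathcal G')\ge1-\delta/2$.

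Fix $h$, and write

$$D=n\mathcal E(h),\qquad Z=n\big(\widehat R(h)-\widehat R(h^*)\big)-D.$$

We claim that, for either sign,

$$\mathbf E\big[1_{\mathcal G'}e^{\pm\lambda Z}\big]\le3e^{\lambda D/2}. \tag{6}$$

Let $f=(l(h;\cdot)-s)_+$ and $b=n\mathbf E(f-f_*)$, and put

$$A=\sum_i\big[\min(l(h;z_i),s)-\min(l(h^*;z_i),s)\big],$$

so that $\mathbf EA=D-b$. Both truncation maps are 1-Lipschitz. Thus (B) gives $n\mathbf E(f-f_*)^2\le D$, and (1) gives

$$\log\mathbf E\,e^{t(A-\mathbf EA)}\le t^2D\qquad\text{for }|t|\le1/s. \tag{7}$$

The function $f-f_*$ vanishes unless one of the two losses exceeds $s$. By Cauchy–Schwarz, (M) and (4),

$$|b|\le\sqrt{2Dns^{-q}}\le\frac{\varepsilon}{16}\sqrt{DQ}. \tag{8}$$

Also, the definition (5) always gives $|Z-(A-\mathbf EA)|\le Q+|b|$.

*Case $D\ge4Q$.* Here $Q+|b|+\lambda D\le D/2$, so (6) follows from (7).

*Case $D<4Q$.* Take $Y$ from Lemma 2 with $V=D$. By (4) and (8), we have $|\mathbf EY|\le|b|+D/w\le\varepsilon Q/2$. Let $\mathcal B$ be the part of $\mathcal G'$ on which the references disagree or $|Y|\ge\varepsilon Q$. Note that $\varepsilon/(32\beta)=16\lambda Q$. Lemma 2(a) and Chernoff's bound at $t=\beta/(4w)=16\lambda/\varepsilon$ give

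$$\Pr(\mathcal B)\le2e^{4\lambda Q-16\lambda Q}+2e^{\lambda Q-8\lambda Q}\le4e^{-7\lambda Q}.$$

Since $Q+|b|\le2Q$, Cauchy–Schwarz and (7) yield

$$\mathbf E\big[1_{\mathcal B}e^{\pm\lambda Z}\big]\le e^{2\lambda Q+2\lambda^2D}\,\Pr(\mathcal B)^{1/2}\le2e^{\lambda D/2}.$$

On $\mathcal G'\setminus\mathcal B$, the two residues in (5) differ by exactly $Y$. There

$$Z=(A-\mathbf EA)+(Y-\mathbf EY)+(\mathbf EY-b).$$

Using Cauchy–Schwarz again, with (7) and Lemma 2(b) at $t=\pm2\lambda$,

$$\mathbf E\big[1_{\mathcal G'\setminus\mathcal B}\,e^{\pm\lambda Z}\big]\le\exp\Big(\lambda D\Big(2\lambda+\frac{8\lambda}{\beta^2}+\frac1w\Big)\Big)\le e^{\lambda D/2},$$

because $8\lambda/\beta^2=\varepsilon^2/512$. This proves (6).

The event $\mathcal G'$ does not depend on $h$. Integrating (6) against $\nu$ and applying Markov's inequality, we obtain $\mathbf E_\nu e^{\lambda|Z|-\lambda D/2}\le12/\delta$ with probability at least $1-\delta$. The theorem follows from the change of measure inequality $\mathbf E_\rho\phi\le\mathrm{KL}(\rho;\nu)+\log\mathbf E_\nu e^\phi$. ∎

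**Proposition 5 (Gibbs posteriors).** *Assume (M) and (B), and fix a prior $\nu$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $\rho$.*

*(a) The rule $F=\lambda n\widehat R$ satisfies*

$$\mathcal E_{\hat\rho}\le3\mathcal E_\rho+2^{28}\delta^{-2}\,n^{-\frac{2q+1}{2q+3}}\Big(\mathrm{KL}(\rho;\nu)+\log\frac{12}\delta\Big).$$

*(b) For any fixed $s\ge1$, the rule $F(u)=\frac1{4s}\sum_i\min(u_i,s)$ satisfies*

$$\mathcal E_{\hat\rho}\le3\mathcal E_\rho+8s^{-q}+\frac{16s}n\Big(\mathrm{KL}(\rho;\nu)+\log\frac2\delta\Big).$$

*Proof.* For (a), the posterior $\hat\rho$ minimizes

$$\Psi(\rho)=\mathbf E_\rho\widehat R-\widehat R(h^*)+\frac{4s}n\Big(\mathrm{KL}(\rho;\nu)+\log\frac{12}\delta\Big).$$

Applying Theorem 4 to $\hat\rho$ and then to $\rho$ gives

$$\tfrac12\mathcal E_{\hat\rho}\le\Psi(\hat\rho)\le\Psi(\rho)\le\tfrac32\mathcal E_\rho+\frac{8s}n\Big(\mathrm{KL}(\rho;\nu)+\log\frac{12}\delta\Big).$$

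For (b), inequality (7) and the first inequality in (8) hold for every $s$. The latter gives $|b|\le D/4+2ns^{-q}$. With $\lambda=1/(4s)\le1/4$, we obtain

$$\mathbf E\,e^{\lambda|A-D|-\lambda D/2}\le2\exp(2\lambda ns^{-q}).$$

The same change of measure and minimization complete the proof. ∎

To obtain the upper bounds in Theorem 1, take $\rho$ to be the point mass at $h^*$, choose $s=(n/K)^{1/(q+1)}$ in (b), and use Theorem 3 for the cubic term.

## 5 Lower bounds for all risk estimators

**The hard problems.** Fix integers $m\ge2$ and $M\ge1$, and a real number $N\in[m,n]$. Let $G,G'$ be independent, each with $\Pr\{G=j\}=2^{-j-1}$ for $j\ge0$. Put $\xi=G-G'$, so that $\mathbf E\xi=0$ and $\mathbf E\xi^2=4$.

An observation is $z=(I,U,W_1,\dots,W_M)$. Here $I$ is Bernoulli$(N/n)$ and independent of the rest, and $U$ is uniform on $\{0,\dots,m-1\}$. Given $U$, the $W_j$ are iid, with

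$$W_j=\begin{cases}(U+1+\xi_j)_+&\text{with probability }1-m^{-2},\\ \text{a fresh uniform point of }\{0,\dots,m-1\}&\text{with probability }m^{-2},\end{cases}$$

where $\xi_j$ is a copy of $\xi$. Define hypotheses $h_a$, for $0\le a\le1/2$, and $g_1,\dots,g_M$ by

$$l(h_a;z)=\frac{I(U+a)}{24},\qquad l(g_j;z)=\frac{IW_j}{24}.$$

We have $\mathbf E(W_j-U)\ge3/4$ and $\mathbf E(W_j-U)^2\le6$. Hence $\mathbf E(W_j-U-a)\ge1/4$ and $\mathbf E(W_j-U-a)^2\le6$. It follows that any model consisting of $h_a$, some $h_{a'}$ with $a'>a$, and some of the $g_j$ satisfies (B) with $h^*=h_a$. Moreover,

$$\mathcal E(g_j)\ge\frac N{96n},\qquad\mathcal E(h_{a'})=\frac{(a'-a)N}{24n}. \tag{9}$$

Since $W_j\le m+|\xi_j|$, there is $c_q\in(0,1]$ such that (M) holds whenever

$$Nm^q\le c_qn. \tag{10}$$

**Proposition 6.** *There is an absolute constant $C_0$ such that, for every Gibbs rule, the event $\min_jF(g_j)\le F(h_0)$ has probability*

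*(a) at least $1/240$, if $\log M\ge C_0(\sqrt m+N/m)\log^5N$;*

*(b) at least $1/(32m)$, if $N=m$ and $\log M\ge C_0\log^2m$.*

**Orderings of the discrete torus.** We first treat the version in which losses wrap around modulo $m$. Let $\kappa$ be the law on $\mathbb Z_m$ that is uniform with probability $1/m$ and equals $G\bmod m$ otherwise. Let $x$ be uniform on $\mathbb Z_m^d$, and let $\eta,\eta'\sim\kappa^{\otimes d}$, all independent. Write $\zeta=\eta'-\eta$ and $\mathbf 1=(1,\dots,1)$.

The next lemma says that noise connects a set to its diagonal translates. Its factor $\sqrt m$ is the source of the exponents in Theorem 1.

**Lemma 7.** *If $A\subset\mathbb Z_m^d$ has density $a>0$ and $t$ is an integer with $|t|\le5$, then*

$$\Pr\{x+\eta\in A,\ x+\eta'\in A+t\mathbf 1\}\ge\exp\big(-C\sqrt m\,\log^2m\,\log^2(2/a)\big),$$

*where $C$ is an absolute constant.*

**Lemma 8.** *For any $F:\mathbb Z_m^d\to\mathbb R$, put $\varphi(u)=\Pr\{F(u+\mathbf 1+\zeta)\le F(u)\}$. Then*

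*(a) $\varphi\ge\exp(-C\sqrt m\log^4(md))$ on a set of density at least $1/30$, where $C$ is absolute;*

*(b) $\varphi\ge1/(4m)$ on a set of density at least $1/(4m)$.*

*Proof.* Write $x^j=x+j\mathbf 1$, and consider the chain

$$x^0,\quad x^1+\zeta,\quad x^2,\quad x^3+\zeta,\quad x^4,\quad\dots$$

Since $\zeta$ is symmetric, each consecutive pair has the law of $(x,x+\mathbf 1+\zeta)$. The chain returns to its starting point after $2m$ steps, so $F$ cannot increase at every step. Thus $\mathbf E\varphi\ge1/(2m)$, which implies (b).

For (a), replace the values of $F$ by their ranks, preserving ties, so that $F$ takes values in $\{0,\dots,m^d-1\}$. Let $\epsilon\le1/120$ be the threshold in the statement, and call $u$ *safe* if $\varphi(u)<\epsilon$. Suppose that the unsafe points have density less than $1/30$.

Each step of the chain then fails to increase $F$ with probability at most $1/30+\epsilon$. So with probability at least $1-13/30-8\epsilon\ge1/2$, the points $x^0,x^2,x^4,x^6,x^8$ are all safe and have strictly increasing values of $F$.

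We now use the device of passing to a differing binary digit, familiar from [4]. Put $F_k=\lfloor F/2^k\rfloor$. For $x$ as above, take the largest $k\ge0$ with $F_k(x^0)\ne F_k(x^8)$. These two integers differ by exactly one. Hence there is a unique $i\in\{0,2,4,6\}$ with $F_k(x^i)<F_k(x^{i+2})$. Set $i'=4$ if $i\le2$, and $i'=0$ otherwise. Then $F_k(x^{i'})=F_k(x^{i'+4})$.

By pigeonholing, a single pair $(k,i)$ occurs on a set $S$ of such points $x$ with density at least $1/(8(1+d\log_2m))$. Define

$$A=S+i\mathbf 1,\qquad A'=S+(i'+1)\mathbf 1.$$

Then $A'=A+t\mathbf 1$ with $|t|\le5$. For $u\in A$ and $v\in A'$, the points $u^2$ and $v^{-1}$ are safe, where superscripts again denote diagonal shifts. Also,

$$F_k(u)<F_k(u^2),\qquad F_k(v^{-1})=F_k(v^3).$$

Consequently, at least one of $F(u)\le F(v^{-1})$ and $F(v^3)\le F(u^2)$ holds.

Now take $(u,v)=(x+\eta,x+\eta')$. Each of $u$ and $v$ is independent of $\zeta$, and

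$$u=v^{-1}+\mathbf 1-\zeta,\qquad v^3=u^2+\mathbf 1+\zeta.$$

By the definition of a safe point, $\Pr\{u\in A,\ v\in A'\}\le2\epsilon$. For large enough $C$, this contradicts Lemma 7. ∎

*Proof of Proposition 6.* Condition on the seed and on the set of observations with $I=1$. With probability at least $1/2$, this set has size $d\le2N$. If $d=0$, all scores coincide and there is nothing to prove. Otherwise, regard $F$ as a function of the $d$ active values. Identify $\{0,\dots,m-1\}$ with $\mathbb Z_m$, and let $u$ be the vector of active values of $U$. Lemma 8 gives $\varphi\ge\epsilon$ on a set of density at least $\tau$, with $(\epsilon,\tau)$ as in part (a) or part (b).

We compare $v=u+\mathbf 1+\zeta\pmod m$ with the vector $\mathbf W$ of active values of $W_1$. Call a coordinate of $v$ *special* if one of its two noise variables used the uniform branch, or if the integer $u_i+1+\xi_i$ lies outside $\{0,\dots,m-1\}$. Here $\xi_i$ is the difference of the two geometric variables in that coordinate.

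Fix $u_i$ and a target value. The probability of reaching that value without being special is at most the probability that $W_1$ reaches it through its first branch, since $(1-1/m)^2\le1-m^{-2}$. The second branch of $W_1$ reaches it with probability $m^{-3}$. Multiply these comparisons over coordinates, and sum over the possible sets of special coordinates. For every $B\subset\mathbb Z_m^d$ and $k\ge0$, we obtain

$$\Pr\{\mathbf W\in B\mid u\}\ge m^{-3k}\,\Pr\{v\in B,\ \text{at most }k\text{ coordinates are special}\mid u\}. \tag{11}$$

For uniform $u$, the coordinates are special independently, each with probability at most $(2+\mathbf E|1+\xi|)/m\le5/m$. More than $k$ are therefore special with probability at most $e^{9d/m-k}$. Choose

$$k=\frac{9d}m+\log\frac4{\tau\epsilon}.$$

By Markov's inequality, the conditional probability of this event given $u$ is at most $\epsilon/2$ outside a set of density $\tau/2$. By (11), on a set of $u$ with density at least $\tau/2$,

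$$\Pr\{F(\mathbf W)\le F(u)\mid u\}\ge m^{-3k}\epsilon/2.$$

In either part of the proposition, the assumption on $M$ ensures $M\ge2m^{3k}/\epsilon$ when $C_0$ is large enough. The competitors are independent given $u$, so at least one of them scores no higher than $h_0$ with conditional probability at least $1-1/e$. The overall probability is at least $\tau/8$. ∎

**Proof of the lower bounds in Theorem 1.** The assumption $C\le K\le n/C$ ensures below that $K\ge8$, $k\ge1$ and $m\ge2$.

*Uniform priors.* For a small absolute constant $c$, take

$$k=\frac{cK}{\log^5K},\qquad m=\Big\lfloor\min\big\{k^2,(c_qn/k)^{\frac1{q+1}}\big\}\Big\rfloor,\qquad N=mk,\qquad M=\lfloor e^K\rfloor-1.$$

Then (10) holds. Since $\sqrt m+N/m\le2k$ and $N\le K^3$, Proposition 6(a) applies. Use the uniform prior on $\{h_0,g_1,\dots,g_M\}$. With probability at least $1/240>\delta$, the posterior gives $h_0$ mass at most $1/2$. By (9),

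$$\Delta_{\rm fin}\ge\frac N{192n}\ge c'\min\Big\{\frac{k^3}n,\Big(\frac kn\Big)^{\frac q{q+1}}\Big\},$$

which is the required bound.

*General priors.* For a small constant $c$ depending on $q$, take

$$m=\Big\lfloor c\min\big\{n^{\frac2{2q+3}},(n/K)^{\frac1{q+1}}\big\}\Big\rfloor,\qquad k=\max\{\sqrt m,K\},\qquad N=mk.$$

Again (10) holds. Let $M$ be the smallest integer allowed by Proposition 6(a), and put $J=\lceil4\log M/K\rceil$. Then $J\le C'k\log^5n/K$.

Suppose that a rule guarantees some $\Delta<N/(192nJ)$. We first show that it must score $h_{1/2}$ much higher than $h_0$. Write $a_i=i/(2J)$ and $S_i=F(h_{a_i})$.

For $0\le i<J$, consider the model $\{h_{a_j}:i\le j\le J\}$. Give its minimizer $h_{a_i}$ prior mass $e^{-K}$. Distribute the remaining mass in proportion to $2^{-(j-i)}$, so that each other $h_{a_j}$ receives at least $2^{-(j-i)-1}$. Call $i$ *successful* if the resulting posterior has excess risk at most $\Delta$. By (9), that posterior puts more than half of its mass on $h_{a_i}$. Comparing posterior weights gives

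$$S_j-S_i\ge K-(j-i+1)\log2\ge K-2(j-i)\qquad\text{for all }j>i. \tag{12}$$

All these models use the same sample and seed, and each index fails with probability at most $\delta$. With probability at least $1-3\delta$, index $0$ and at least $J/2$ indices in total are successful. Apply (12) from each successful index to the next, ending at $J$. Summing gives

$$F(h_{1/2})-F(h_0)\ge JK/2-2J\ge JK/4\ge\log M.$$

Finally, use the model $\{h_{1/2},g_1,\dots,g_M\}$, with prior mass $1/2$ on $h^*=h_{1/2}$ and $1/(2M)$ on each $g_j$. By Proposition 6(a), with probability at least $1/240-3\delta>\delta$, some $g_j$ satisfies

$$F(g_j)\le F(h_0)\le F(h^*)-\log M.$$

The posterior then gives $h^*$ mass at most $1/2$, so its excess risk is at least $N/(192n)>\Delta$. This contradiction proves

$$\Delta_{\rm gen}\ge\frac N{192nJ}\ge\frac{c'mK}{n\log^5n}\ge\frac{c''\,r_{\rm gen}}{\log^5n}.\qquad∎$$

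**Remark 9 (Dependence on the confidence level).** The polynomial factors in $1/\delta$ in Theorem 3 and Proposition 5(a) cannot be replaced by powers of $\log(1/\delta)$. To see this, apply Proposition 6(b) with $N=m=\lfloor1/(40\delta)\rfloor$ and a uniform prior. With constants depending only on $q$, this gives

$$\Delta_{\rm fin}\ge\frac c{n\delta}\qquad\text{if }\delta\le10^{-3},\quad K\ge C\log^2(1/\delta),\quad n\ge C\delta^{-(q+1)}.$$

When $\delta$ has order $n^{-1/(q+1)}$ and $K$ has order $\log^2n$, this lower bound is polynomially larger than either strengthened guarantee.

**Remark 10 (Temperature).** The lower bound for uniform priors uses only the order of the scores. It therefore also covers minimizers of risk estimates, when ties are broken uniformly, and temperatures chosen from the data and the prior. The lower bound for general priors treats the temperature as part of $F$, as it is in [10].

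## 6 Conclusions

We have identified how far Holland's robust Gibbs posterior can be improved under a Bernstein condition, by changing its risk estimator and temperature. With three moments and fixed confidence, the coefficient $n^{-1/2}$ of the relative entropy can be reduced to $n^{-7/9}$, and up to logarithms no further. The rate $1/n$ is available on finite models, at the price of cubing the complexity. Both improvements over truncation require polynomial dependence on $1/\delta$. These results make precise, for fast rates, the three concessions anticipated in [10].

The logarithmic gaps and the optimal power of $1/\delta$ remain open. Our estimator also has large constants and, as written, takes exponential time to evaluate. We do not know whether an efficient or deterministic estimator attains the same rates.

## A Technical appendix

### A.1 Additional proofs

**Proof of Lemma 2.** Write $v=f-f_*$, $p=p_{\mathbf f}$, $p_*=p_{\mathbf f_*}$ and $\theta=\Theta(\mathbf f_*)$. Given the sample, $\theta$ has the product density $p_*$. The pairs $(z_i,\theta_i)$ are therefore iid.

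For (b), define $Y=\sum_iY_i$, where

$$Y_i=\frac{2w}\beta\Big[\sin\big(f(z_i)/w-\theta_i\big)-\sin\big(f_*(z_i)/w-\theta_i\big)\Big].$$

The average of $\sin(a-\vartheta)\cos(\vartheta-b)$ over $\vartheta\in\mathbb T$ is $\frac12\sin(a-b)$. Hence

$$\mathbf E[Y_i\mid z_i]=w\sin(v(z_i)/w).$$

The bound on the mean follows from $|\sin y-y|\le y^2$. Since $|Y_i|\le(2/\beta)\min\{2w,|v(z_i)|\}$, the exponential moment bound follows from (1).

For (a), condition on the sample. Let $\mathcal G$ be the event that the first seed point with $a^j\le(1+\varepsilon)p_*(\theta^j)$ also satisfies $a^j\le(1-\varepsilon)p_*(\theta^j)$. Because $(1+\varepsilon)p_*\le2^n$, its probability is $(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$.

Let $j_*$ be the index accepted for $\mathbf f_*$. If $\mathcal G$ occurs and the references disagree, then some $j\le j_*$ satisfies

$$(1+\varepsilon)p_*(\theta^j)<a^j\le p(\theta^j)\qquad\text{or}\qquad p(\theta^j)<a^j\le(1-\varepsilon)p_*(\theta^j).$$

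The event $\{j\le j_*\}$ depends only on earlier seed points, and $\mathbf Ej_*=2^n$. Summing over $j$ and then averaging over the sample, the probability in (a) is at most

$$\mathbf E\big[|\Lambda-1|\,1\{|\Lambda-1|>\varepsilon\}\big],\qquad\text{where }\Lambda=p(\theta)/p_*(\theta). \tag{13}$$

We can write $\Lambda=\prod_i(1+X_i)$. The $X_i$ are iid and centered, and satisfy $|X_i|\le2\beta\min\{2,|v(z_i)|/w\}$.

Suppose that $1\le|r|\le1/(8\beta)$ and $|y|\le4\beta\le1/4$. Then $(1+y)^{r-2}\le\frac{16}9e^{2/3}\le4$, so Taylor's theorem gives $(1+y)^r\le1+ry+4r^2y^2$. It follows that

$$\mathbf E\Lambda^r\le\exp(16r^2\beta^2V/w^2)\le e^{V/w^2}.$$

Take $t=1/(16\beta)\ge1$. The quantity (13) is at most

$$(1+\varepsilon)^{-t}\,\mathbf E\Lambda^{1+t}+(1-\varepsilon)^t\,\mathbf E\Lambda^{-t}\le2\exp\big(V/w^2-t\varepsilon/2\big).\qquad∎$$

**Proof of Lemma 7.** Expectations and norms below refer to uniform $x$. For $f:\mathbb Z_m^d\to\mathbb R$, define

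$$\mathcal D(f)=\sum_{i=1}^d\mathbf E\Big[(f(x+e_i)-f(x))^2+\frac1{m^2}\sum_{k\in\mathbb Z_m}(f(x+ke_i)-f(x))^2\Big].$$

*Step 1: a Fourier inequality.* At the character with angular frequencies $\omega_1,\dots,\omega_d$, the form $\mathcal D$ has multiplier

$$\sum_i\Big[4\sin^2\frac{\omega_i}2+\frac2m1\{\omega_i\ne0\}\Big]\ge\frac4{\sqrt m}\sum_i\Big|\sin\frac{\omega_i}2\Big|,$$

by the arithmetic–geometric mean inequality. The form $\|f-f(\cdot-t\mathbf 1)\|_2^2$ has multiplier

$$4\sin^2\Big(\frac t2\sum_i\omega_i\Big)\le4|t|\sum_i\Big|\sin\frac{\omega_i}2\Big|.$$

Parseval's identity therefore gives

$$\|f-f(\cdot-t\mathbf 1)\|_2^2\le5\sqrt m\,\mathcal D(f). \tag{14}$$

*Step 2: a gradient estimate.* This step is a discrete analogue of Hamilton's estimate for the heat equation [8]. Put $g(x)=\Pr_\eta\{x+\eta\in A\}\in(0,1]$. The noise law satisfies

$$\kappa(y)\ge m^{-2},\qquad\kappa(y-1)\le2\kappa(y). \tag{15}$$

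Fix $x$. Let $\pi_i$ be the law of $\eta_i$ conditional on $x+\eta\in A$, and put $r_i=\pi_i/\kappa$. Let $\Phi(r)=r\log r-r+1$, which is convex and nonnegative, and write

$$H_i=\mathrm{KL}(\pi_i;\kappa)=\sum_y\kappa(y)\Phi(r_i(y)).$$

Superadditivity of relative entropy with respect to a product measure gives $\sum_iH_i\le\log(1/g(x))$. Also,

$$R_{i,k}:=\frac{g(x+ke_i)}{g(x)}=\sum_y\kappa(y-k)\,r_i(y).$$

From (15) and Jensen's inequality,

$$R_{i,k}\ge m^{-2},\qquad R_{i,1}\le2,\qquad\Phi(R_{i,1})\le2H_i,\qquad\frac1{m^2}\sum_k\Phi(R_{i,k})\le H_i. \tag{16}$$

Let $0<\gamma\le1/2$ and $f=g^\gamma$. For $m^{-2}\le R\le2$, we have

$$|R^\gamma-1|\le2\gamma|\log R|\le8\gamma|R-1|\log m,\qquad\Phi(R)\ge(R-1)^2/4.$$

Thus $(R^\gamma-1)^2\le256\gamma^2\Phi(R)\log^2m$.

By symmetry, the expected sum over $k$ in $\mathcal D(f)$ is twice its restriction to the terms with $R_{i,k}\le1$. Applying (16) therefore gives, for an absolute constant $C_1$,

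$$\mathcal D(f)\le2C_1\gamma^2\log^2m\ \mathbf E\Big[f^2\log\frac1g\Big]=C_1\gamma\log^2m\ \mathbf E\Big[f^2\log\frac1{f^2}\Big].$$

The function $y\log(1/y)$ is concave, and $\|f\|_2^2\ge\mathbf Eg=a$. Hence

$$\mathcal D(f)\le C_1\gamma\log^2m\,\log(1/a)\,\|f\|_2^2. \tag{17}$$

*Step 3: conclusion.* Choose $\gamma=c/(\sqrt m\log^2m\log(2/a))$ with a small absolute constant $c$. By (14) and (17), we have $\|f-f(\cdot-t\mathbf 1)\|_2^2\le\|f\|_2^2$. Expanding the square gives

$$\mathbf E\big[f(x)f(x-t\mathbf 1)\big]\ge\|f\|_2^2/2\ge a/2.$$

The probability in the lemma equals $\mathbf E[g(x)g(x-t\mathbf 1)]$. By Jensen's inequality, this is at least $(a/2)^{1/\gamma}$, as required. ∎
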